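# Coning Limits of Geometric $L_1$ Attitude Control under Fast Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much attitude accuracy the geometric $L_1$ adaptive controller of Kotaru, Edmonson and Sreenath can gain from a better low-pass filter. We work in the limit of large adaptation gain, with zero initial errors, damping ratio at least $1/2$, and disturbances of bounded size and rate. For every stable, strictly proper scalar filter we find the worst-case tracking error, up to a factor depending only on the filter order and the inertia ratio. The error is the sum of the linear term predicted by $L_1$ theory and a quadratic term caused by coning, until it saturates. Suppose the PD gains are fixed and the disturbance may oscillate at the filter bandwidth $a$. Then the largest torque that the best filter can tolerate has order $a^{3/2}$, whereas an $L_1$ controller in exponential coordinates tolerates order $a^2$. For spherical inertia, at least critical damping, and a rescaled filter that rejects ramps, we compute the exact limiting error as $a\to\infty$. It follows an arcsine law up to $90^\circ$ and then jumps to $180^\circ$, although the linearized error tends to zero.

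## I. Introduction

Geometric attitude controllers work directly with rotation matrices and so avoid the singularities of local coordinates [2]. $L_1$ adaptive controllers estimate an uncertainty quickly and cancel the part of it that passes a low-pass filter [3]. Kotaru, Edmonson and Sreenath [1] combined the two for a quadrotor. They bounded the error between the vehicle and a reference model on $SO(3)$ by a quantity that vanishes as the adaptation gain grows.

However, that reference model is itself driven by the uncancelled part of the uncertainty. The theorem of [1] therefore leaves open how far the vehicle moves from the *desired* attitude. For linear plants, this distance is bounded through the $L_1$ norm of a transfer function, and it is reduced by improving the filter. We show that on $SO(3)$ this norm does not control the error, and we find what replaces it.

### A. Related Work

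Tracking tubes for nonlinear $L_1$ control were obtained by contraction theory in [4], and for quadrotors on $SE(3)$ in [5]. These are the closest results to ours. They are upper bounds, derived for first-order filters, and they do not say what other filters can achieve. The sharp dependence on the adaptation gain is studied for a scalar model reference loop in [6]. The relation of $L_1$ control to fixed linear feedback is discussed in [7]. We know of no earlier lower bound for geometric $L_1$ control that covers all filters.

The mechanism we use is classical. A body whose angular velocity oscillates about two axes drifts about the third. This is the *coning* effect of inertial navigation [8], [9], and an instance of Lie bracket averaging [10]. Our lower bound uses the rotating-frame solution familiar from magnetic resonance [11]. What is new here is the resulting performance limit, together with upper bounds showing that no other disturbance does substantially worse.

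### B. Challenges

The drift is a product of an angle and an angular velocity. It can be large while the linearized angle is small, so it cannot be treated as a remainder. Averaging describes one oscillation at a time, while a worst-case bound must cover all disturbances for all time. Finally, a filter may produce its largest angle and its largest velocity at very different frequencies. Multiplying these two peaks overestimates the drift.

### C. Contribution

Under the assumptions of Section II, and in the limit of fast adaptation:

1. We give matching upper and lower bounds on the worst-case tracking error for each filter (Theorem 1).
2. We optimize over all filters of bandwidth $a$, of any order (Theorem 2). For fixed PD gains and disturbances that can oscillate at frequency $a$, this gives the $a^{3/2}$ law.
3. We find the exact high-bandwidth error for spherical inertia, at least critical damping, and rescaled ramp-rejecting filters (Theorem 3).
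4. We show that the same gains and filter tolerate torques of order $a^2$ when used in exponential coordinates (Proposition 2).

### D. Organization

Section II recalls the controller and defines the worst-case error. Section III reduces the closed loop and gives the coning example. Section IV states the main theorems. Section V treats the filter of [1] and the comparison controller, and Section VI concludes. The proofs are in the Appendix.

## II. Geometric $L_1$ Attitude Control Revisited

We write $|\cdot|$ for the Euclidean or operator norm, $\|x\|=\sup_t|x(t)|$ for signals, and $\|F\|_\infty=\sup_\nu|F(j\nu)|$ for transfer functions. Transfer functions act with zero initial state. The body axes are principal axes. Table I lists the main symbols.

| Symbol | Meaning |
|---|---|
| $J=\mathrm{diag}(J_1,J_2,J_3)$ | Nominal inertia |
| $J_M$, $\kappa$ | $\max_i J_i$ and $J_M/\min_i J_i$ |
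| $k_R,\ k_\Omega$ | PD gains of the reference model |
| $\lambda$ | $k_R/k_\Omega$ |
| $K(\nu)$ | $J_M\nu^2+k_\Omega\nu+k_R$ |
| $\angle Q\in[0,\pi]$ | Rotation angle of $Q\in SO(3)$ |
| $e_R(Q)$ | $\frac12(Q-Q^T)^\vee$ |

*Table I. Notation.*

### A. Error Dynamics and Control Law

Let $Q=R_d^TR$ and $e_\Omega=\Omega-Q^T\Omega_d$ be the errors relative to a desired trajectory. With the feedforward and gyroscopic terms of [1] in place,
$$\dot Q=Qe_\Omega^\times,\qquad J\dot e_\Omega=\mu+\theta, \tag{1}$$
where $\mu$ is the remaining input and $\theta$ is the uncertainty. The reference model is $\dot{\hat Q}=\hat Q\hat e_\Omega^\times$, $J\dot{\hat e}_\Omega=\hat\mu$. Put
$$S=\hat Q^TQ,\quad \tilde e_R=e_R(S^T),\quad \tilde e_\Omega=\hat e_\Omega-Se_\Omega,\quad P=JSJ^{-1}S^T.$$
The controller of [1], with positive gains and a scalar adaptation gain $\Gamma$, is
$$\begin{aligned}
\hat\mu&=-k_Re_R(\hat Q)-k_\Omega\hat e_\Omega+P\hat\theta-C(s)\hat\theta,\\
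\mu&=JS^TJ^{-1}(\hat\mu+\tilde k_R\tilde e_R+k_\Omega\tilde e_\Omega)-S^T\hat\theta+JS^T\tilde e_\Omega^\times Se_\Omega,\\
\dot{\hat\theta}&=\Gamma\,\mathrm{Proj}\big(\hat\theta,\,-P^T(\tilde e_\Omega+cJ^{-1}\tilde e_R)\big).
\end{aligned}\tag{2}$$

We assume the following throughout.

- **(A1)** The filter $C$ is scalar, real rational, stable and strictly proper, with $C(0)=1$. Its order is $n$.
- **(A2)** The constant $c>0$ is small enough for the Lyapunov estimates of [1], [2], recalled in Appendix B. The projection is that of [12] for a ball of radius at least $\theta_b$, the uncertainty bound below. It keeps $\hat\theta$ in a ball independent of $\Gamma$, and $(\hat\theta-\vartheta)\cdot(\mathrm{Proj}(\hat\theta,y)-y)\le0$ whenever $|\vartheta|\le\theta_b$.
- **(A3)** Initially $Q=\hat Q=I$, and $e_\Omega$, $\hat e_\Omega$, $\hat\theta$ and the filter state are zero.
- **(A4)** $k_\Omega^2\ge k_RJ_M$. That is, each axis has damping ratio at least $1/2$.

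The simulation gains of [1] satisfy (A4). As in the theorem of [1], the input is not saturated.

### B. Worst-Case Tracking Error

The analysis in [1] assumes bounds on $\theta$ and $\dot\theta$. Accordingly, for positive constants $\theta_b,\dot\theta_b$, let $\mathcal D$ be the set of Lipschitz signals with
$$\theta(0)=0,\qquad |\theta|\le\theta_b,\qquad |\dot\theta|\le\dot\theta_b\ \text{ a.e.}$$
Define
$$\Phi_\Gamma=\sup_{\theta\in\mathcal D}\ \sup_{t\ge0}\ \angle Q(t),\qquad \underline\Phi=\liminf_{\Gamma\to\infty}\Phi_\Gamma,\qquad \overline\Phi=\limsup_{\Gamma\to\infty}\Phi_\Gamma .$$

*Remark 1.* These quantities do not depend on the desired trajectory. Our lower bounds are realized at hover, with exactly known inertia, by an external torque. Our upper bounds also apply to a state-dependent uncertainty whenever its time history lies in $\mathcal D$.

## III. Effects of Fast Adaptation and Coning on the Tracking Error

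Let $\Lambda(s)=k_\Omega(Js+k_\Omega I)^{-1}$. We say that a curve $Q$ is *driven by* a continuous signal $u$ if
$$\dot Q=Q\big(u-\lambda\Lambda e_R(Q)\big)^\times,\qquad Q(0)=I. \tag{3}$$
This is the geometric PD loop with an extra angular velocity $u$.

**Lemma 1.** *For large $\Gamma$ and every $\theta\in\mathcal D$, the solution of (1)–(2) exists for all time, and $Q$ is driven by $v+r$, where*
$$v=(Js+k_\Omega I)^{-1}(1-C)\theta,\qquad \|r\|=O(\Gamma^{-1/2}).$$
*The implied constant depends on the design data and on $\theta_b,\dot\theta_b$, but not on $\theta$.*

*Proof.* See Appendix B.

Linearizing (3), with $r=0$, gives the attitude response
$$\xi=(Js^2+k_\Omega sI+k_RI)^{-1}(1-C)\theta, \tag{4}$$
which is the signal that linear $L_1$ theory bounds. At frequency $\nu$, its largest admissible amplitude is comparable, up to a factor depending on $\kappa$, to
$$\varepsilon(\nu)=\frac{|1-C(j\nu)|\,\min\{\theta_b,\ \dot\theta_b/\nu\}}{K(\nu)} . \tag{5}$$
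A circular oscillation of this amplitude produces a drift of about $\nu\varepsilon^2/2$. The restoring velocity in (3) is at most of order $\lambda$. The next result makes this comparison rigorous.

**Proposition 1.** *For every $\nu>0$ with $\varepsilon(\nu)>0$,*
$$\underline\Phi\ \ge\ \pi\Big[1+\frac{2\pi\lambda}{\nu}\Big(1+\frac{3}{\varepsilon(\nu)^2}\Big)\Big]^{-1}. \tag{6}$$

*Proof.* See Appendix C. The disturbance is a single tone, switched on gradually, and does not depend on $\Gamma$.

## IV. Performance Limits of Geometric $L_1$ Control

### A. Error for a Given Filter

Define
$$\boxed{\ \mathcal E=\sup_{\nu>0}\Big(\varepsilon(\nu)+\frac{\nu}{\lambda}\,\varepsilon(\nu)^2\Big).\ }$$

**Theorem 1.** *Under (A1)–(A4), there is a constant $c_1$, depending only on $n$ and $\kappa$, such that*
$$\tfrac1{18}\min\{1,\mathcal E\}\ \le\ \underline\Phi\ \le\ \overline\Phi\ \le\ c_1\min\{1,\mathcal E\}.$$

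*Proof.* The lower bound is proved in Appendix C and the upper bound in Appendix D.

*Remark 2.* The constants do not depend on the gains, the disturbance bounds, or the locations of the filter's poles and zeros. Notches, resonances and widely separated time scales are all covered.

### B. Best Filter of a Given Bandwidth

We say that $C$ has *bandwidth at most $a$* if $|C(j\nu)|\le1/\sqrt2$ for all $\nu\ge a$. The filter $a/(s+a)$ used in [1] is an example. Put
$$\varepsilon_a=\frac{\min\{\theta_b,\dot\theta_b/a\}}{K(a)},\qquad \mathcal E_a=\varepsilon_a+\frac a\lambda\varepsilon_a^2,\qquad C_*(s)=1-\Big(\frac{s}{s+a/5}\Big)^3 .$$

**Theorem 2.** *Assume (A1)–(A4) and $a\ge\lambda$.*

*(i) Every filter of bandwidth at most $a$, of any order, satisfies*
$$\underline\Phi\ge\frac{\min\{1,\mathcal E_a\}}{210}\qquad\text{and}\qquad \underline\Phi\ge\pi\Big[1+\frac{2\pi\lambda}{a}\Big(1+\frac{35}{\varepsilon_a^2}\Big)\Big]^{-1}.$$

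*(ii) The filter $C_*$ has bandwidth at most $a$ and gives $\overline\Phi\le c_2\min\{1,\mathcal E_a\}$, where $c_2$ depends only on $\kappa$.*

*(iii) Fix $J$, the gains and a tolerance $\phi_0\in(0,\pi)$. There are constants $\rho_1,\rho_2>0$ such that, for all large $a$ and all $\dot\theta_b\ge a\theta_b$:*

- *if $\theta_b\le\rho_1a^{3/2}$, then $C_*$ gives $\overline\Phi<\phi_0$;*
- *if $\theta_b\ge\rho_2a^{3/2}$, then every filter of bandwidth at most $a$ gives $\underline\Phi>\phi_0$.*

*Proof.* See Appendix E.

### C. Exact Error at High Bandwidth

Fix a filter $C_0$ such that $1-C_0$ has a zero of order at least two at the origin. Let
$$g_*=\max_{\nu>0}\frac{|1-C_0(j\nu)|^2}{\nu^3},$$
and let $\nu_*$ be a maximizer. One exists because the quotient vanishes at $0$ and at $\infty$.

**Theorem 3.** *Assume (A1)–(A3), $J=J_0I$ and $k_\Omega^2\ge4k_RJ_0$. Fix $\rho>0$, and take $C(s)=C_0(s/a)$, $\theta_b=\rho a^{3/2}$ and $\dot\theta_b\ge a\nu_*\theta_b$. Put*
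$$\chi=\frac{\rho^2g_*}{2\lambda J_0^2}.$$
*Then, with $J_0$ and the gains fixed,*
$$\lim_{a\to\infty}\underline\Phi=\lim_{a\to\infty}\overline\Phi=\begin{cases}\arcsin\chi,&\chi<1,\\ \pi,&\chi>1.\end{cases}$$
*In both cases the linearized response (4) is $O(a^{-1/2})$, uniformly over $\mathcal D$.*

*Proof.* See Appendix F.

*Remark 3.* Thus the tracking error cannot be bounded, uniformly over filters, by a function of the worst-case linearized error that tends to zero at zero. This already fails among second-order filters. For example, $1-C_0=s^2/(s+1)^2$ has $\nu_*=1/\sqrt3$ and $g_*=3\sqrt3/16$. Its limiting error jumps at $\rho^2=32\lambda J_0^2/(3\sqrt3)$.

## V. Examples and Comparison

### A. The First-Order Filter

Let $C=a/(s+a)$, with $a\ge k_\Omega/J_M$ and $\dot\theta_b\ge a\theta_b$. Then, up to absolute constants,
$$\mathcal E\asymp\frac{\theta_b}{ak_\Omega}+\frac{\theta_b^2}{a^2J_Mk_R}.$$
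For the upper estimate, use $|1-C|\le\nu/a$, $K\ge k_\Omega\nu$ and $K^2\ge4J_Mk_\Omega\nu^3$. For the lower estimate, take $\nu=k_\Omega/J_M$, where $K\le3k_\Omega\nu$ and $|1-C|\ge\nu/(\sqrt2a)$. In this range, more damping reduces the linear term but leaves the coning term unchanged.

*Remark 4.* For a first-order filter of any bandwidth, $\nu\varepsilon/\lambda\le\theta_b/k_R$. So coning does not dominate when $\theta_b\le k_R$, which is $2$ Nm in [1]. Our results are consistent with the flights reported there. They limit how much more torque a better filter can reject.

### B. Geometric $L_1$ vs $L_1$ in Exponential Coordinates

The estimate in (2) restores the equation for the body angular velocity, but this velocity is not the derivative of any attitude coordinate. For comparison, we combine logarithmic feedback [13] with the Euclidean $L_1$ scheme [3].

Write $Q=\exp\eta^\times$ with $|\eta|<\pi$. Then $\dot\eta=T(\eta)e_\Omega$, where $T$ is given in Appendix A. Let
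$$\begin{aligned}
\mu&=-JT^{-1}\big[J^{-1}(k_R\eta+k_\Omega\dot\eta+C_*\hat\vartheta)+\dot Te_\Omega\big],\\
J\dot{\hat w}&=-k_R\eta-k_\Omega\hat w+(1-C_*)\hat\vartheta,\qquad
\dot{\hat\vartheta}=\Gamma\,\mathrm{Proj}(\hat\vartheta,\ \dot\eta-\hat w).
\end{aligned}\tag{7}$$
All states start at zero, and the projection radius is $2\kappa\theta_b$. The term $\dot T$ is a function of $(\eta,e_\Omega)$, so no acceleration is measured.

**Proposition 2.** *Assume (A4) and $a\ge\lambda$. There is a constant $c_3$, depending only on $\kappa$, with the following property. If $c_3\theta_b/K(a)<\pi$, then for large $\Gamma$ the loop (1), (7) stays in $|\eta|<\pi$, and $\overline\Phi\le c_3\theta_b/K(a)$.*

*Proof.* See Appendix G.

For instance, fix the gains and take $\theta_b=a^{7/4}$ and $\dot\theta_b=a\theta_b$. As $a\to\infty$, the worst-case error of (7) tends to zero. By Theorem 2(i), that of (2) tends to $\pi$ for every choice of filters of bandwidth at most $a$.

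## VI. Conclusion

Under (A1)–(A4) and fast adaptation, the worst-case error of geometric $L_1$ attitude control is determined by a linear term and a coning term. For fixed PD gains and disturbances that can oscillate at the filter bandwidth, coning limits the tolerable torque to order $a^{3/2}$, and a third-order filter attains this order. Raising the order requires a change beyond the filter, such as the coordinates used in (7). All limits here take $\Gamma\to\infty$ first. We have not determined the best joint choice of the filter and a finite $\Gamma$.

## Appendix

### Appendix A: Mathematical Preliminaries

**Rotations.** The distance $d(Q_1,Q_2)=\angle(Q_1^TQ_2)$ is bi-invariant, and
$$|e_R(Q_1)-e_R(Q_2)|\le|Q_1-Q_2|\le d(Q_1,Q_2),\qquad |e_R(Q)|=\sin\angle Q .$$
The body velocity of $\exp x^\times$ is $B(x)\dot x$, where $B(x)=\int_0^1\exp(-ux^\times)\,du$. Hence
$$|B(x)-I|\le|x|/2,\qquad B(x)=I-\tfrac12x^\times+O(|x|^2).$$
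For $|x|\le\pi$, let $T(x)=B(x)^{-1}$. This matrix fixes $x$. On $x^\perp$ it is a rotation through $|x|/2$ multiplied by $\sigma(|x|)$, where $\sigma(\phi)=(\phi/2)/\sin(\phi/2)$. The symmetric part of $T(x)$ therefore has eigenvalues $1$ and $(|x|/2)\cot(|x|/2)\le1$.

**Filters.** Each diagonal entry of $\Lambda$ has a nonnegative impulse response of integral one. So $\|\Lambda x\|\le\sqrt3\|x\|\le2\|x\|$.

Let $p_i(s)=J_is^2+k_\Omega s+k_R$. Then $|p_i(j\nu)|^2=(J_i\nu^2-k_R)^2+k_\Omega^2\nu^2$. By (A4), $(J_i\nu^2+k_R)^2\le4|p_i(j\nu)|^2$, and so
$$|p_i(j\nu)|\ge\tfrac13(J_i\nu^2+k_\Omega\nu+k_R). \tag{8}$$

We use one standard inequality. If $F$ is a stable, strictly proper scalar rational function of degree $d$, with impulse response $f$, then
$$\int_0^\infty|f|\,dt\le2d\,\|F\|_\infty . \tag{9}$$
Indeed, the integral is at most twice the sum of the Hankel singular values, and each of these is at most $\|F\|_\infty$ [14, Ch. 7].

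**Lemma 2 (change of frame).** *Let $Q$ be driven by $u$. Let $E(0)=I$, $\dot E=Eu_E^\times$ and $\angle E(t)\le\ell$. Then $\bar Q=QE^T$ is driven by a signal $w$ with $\|w-E(u-u_E)\|\le4\lambda\ell$.*

*Proof.* The body velocity of $\bar Q$ is $E(u-u_E-\lambda\Lambda e_R(Q))$. Therefore
$$w=E(u-u_E)+\lambda\Lambda\big(e_R(\bar Q)-e_R(Q)\big)+\lambda(I-E)\Lambda e_R(Q).$$
Each of the last two terms has norm at most $2\lambda\ell$. ∎

**Lemma 3 (bounded drive).** *Let $Q$ be driven by $w$, with $\|w\|\le\lambda\chi$.*

*(i) Under (A4), $\angle Q\le c_0\chi$ for an absolute constant $c_0$.*

*(ii) If $J=J_0I$, $k_\Omega^2\ge4k_RJ_0$ and $\chi<1$, then $\angle Q\le\arcsin\chi$.*

*Proof.* Write $Q=\exp\eta^\times$.

(i) Let $m(t)=\max_{[0,t]}|\eta|$. While $m\le1$, the right side of
$$(sI+\lambda\Lambda)\eta=Tw+\lambda\Lambda(\eta-e_R)-\lambda(T-I)\Lambda e_R$$
is bounded by an absolute multiple of $\lambda(\chi+m^2)$. The diagonal entries of $\lambda(sI+\lambda\Lambda)^{-1}$ are $\lambda(J_is+k_\Omega)/p_i(s)$. By (8) and $\lambda J_i\le k_\Omega$, their moduli on the imaginary axis are at most $3$. So (9) gives $m\le c'(\chi+m^2)$ with an absolute constant $c'\ge1$.

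If $\chi<1/(4c'^2)$, then $m$ cannot reach $1/(2c')$, and hence $m\le2c'\chi$. Otherwise $\angle Q\le\pi\le4\pi c'^2\chi$.

(ii) Put $\tau=J_0/k_\Omega$, so that $4\lambda\tau\le1$. With $\omega=-\lambda\Lambda e_R$,
$$\dot\eta=T(\omega+w),\qquad \tau\dot\omega=-\omega-\lambda e_R .$$
Fix $\phi_*\in(\arcsin\chi,\pi/2)$ and set
$$b=\lambda\sin\phi_*>\|w\|,\qquad y=\eta+2\tau\omega,\qquad y_*=\phi_*-2\tau b>0 .$$
We show that the set $\{|\eta|<\phi_*,\ |y|<y_*\}$ is never left. Consider a first exit time, and write $\phi=|\eta|$.

If $\phi=\phi_*$, then $T^T\eta=\eta$ gives $\dot\phi<(y_*-\phi_*)/(2\tau)+b=0$.

Suppose instead that $|y|=y_*$. Let $\hat y=y/y_*$, and let $\alpha$ be the angle between $y$ and $\eta$, with $\alpha=0$ if $\eta=0$. We have
$$\dot y=Tw+T\omega-2\omega-2\lambda e_R .$$
Since $\omega=(y-\eta)/(2\tau)$, $T\eta=\eta$ and $y\cdot Ty\le|y|^2$, we get $\hat y\cdot T\omega\le\hat y\cdot\omega$. Therefore
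$$\frac{d}{dt}|y|<b\,|T^T\hat y|-\frac{y_*}{2\tau}+h(\phi)\cos\alpha,\qquad h(\phi)=\frac{\phi}{2\tau}-2\lambda\sin\phi .$$
The function $h$ is nonnegative and nondecreasing, and $y_*/(2\tau)=b+h(\phi_*)$. Also
$$|T^T\hat y|=\sqrt{1+(\sigma(\phi)^2-1)\sin^2\alpha}\ \le\ 1+(\sigma(\phi_*)^2-1)(1-|\cos\alpha|).$$
Combining these,
$$\frac{d}{dt}|y|<\big[b(\sigma(\phi_*)^2-1)-h(\phi_*)\big](1-|\cos\alpha|).$$
The inequality $(\phi/2)\cot(\phi/2)\le1$ is equivalent to $\sigma(\phi)^2\le\phi/\sin\phi$. Hence
$$b(\sigma(\phi_*)^2-1)\le\lambda(\phi_*-\sin\phi_*)\le h(\phi_*),$$
and $\frac d{dt}|y|<0$.

Both cases contradict a first exit. Let $\phi_*\downarrow\arcsin\chi$. ∎

### Appendix B: Fast Adaptation

**Proof of Lemma 1.** The first step is the Lyapunov argument of [1]. With $\tilde\theta=\hat\theta-S\theta$, equations (1)–(2) give
$$\dot S=-\tilde e_\Omega^\times S,\qquad J\dot{\tilde e}_\Omega=-\tilde k_R\tilde e_R-k_\Omega\tilde e_\Omega+P\tilde\theta . \tag{10}$$
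Let
$$V_1=\tfrac12\tilde e_\Omega\cdot J\tilde e_\Omega+\tilde k_R(1-\cos\angle S)+c\,\tilde e_R\cdot\tilde e_\Omega .$$
Consider the region $\angle S\le\pi/2$, $|\tilde e_\Omega|\le1$. For small $c$, the function $V_1$ is comparable there to $|\tilde e_R|^2+|\tilde e_\Omega|^2$. Its derivative along (10), without the term $P\tilde\theta$, is at most $-\beta V_1$ for some $\beta>0$ [1], [2].

Put $V=V_1+|\tilde\theta|^2/(2\Gamma)$. Since $|S\theta|\le\theta_b$, (A2) gives
$$\dot V\le-\beta V_1+\Gamma^{-1}|\tilde\theta|(\theta_b+\dot\theta_b)\le-\beta V+O(\Gamma^{-1}).$$
Now $V(0)=0$. So for large $\Gamma$ the region is never left, and $\tilde e_\Omega$, $S-I$ and $P-I$ are $O(\Gamma^{-1/2})$, uniformly in $t$ and $\theta$.

The reference model satisfies
$$(Js+k_\Omega I)\hat e_\Omega=-k_Re_R(\hat Q)+(1-C)\hat\theta+(P-I)\hat\theta . \tag{11}$$
Thus $\hat e_\Omega$ is bounded independently of $\Gamma$, and the solution is global.

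Since $\theta$ and $\hat\theta$ are bounded, (10) gives $\hat\theta=\theta+(Js+k_\Omega I)\tilde e_\Omega+O(\Gamma^{-1/2})$. Substituting this in (11),
$$\hat e_\Omega=-\lambda\Lambda e_R(\hat Q)+v+(1-C)\tilde e_\Omega+O(\Gamma^{-1/2}).$$
Finally, $e_\Omega=S^T(\hat e_\Omega-\tilde e_\Omega)=\hat e_\Omega+O(\Gamma^{-1/2})$ and $e_R(\hat Q)=e_R(Q)+O(\Gamma^{-1/2})$. ∎

### Appendix C: Lower Bounds

Fix $\nu$ with $\varepsilon=\varepsilon(\nu)>0$, and put
$$A=\frac{|1-C(j\nu)|\min\{\theta_b,\dot\theta_b/\nu\}}{J_M\nu+k_\Omega}.$$
Then $A\ge\nu\varepsilon$. By (A4), $(J_M\nu+k_\Omega)(\nu+\lambda)\le2K(\nu)$, so also $A\ge\frac12(\nu+\lambda)\varepsilon$.

Every vector sinusoid $v_0$ of frequency $\nu$ with $\|v_0\|<A$ is the steady state of $v$ for some $\theta\in\mathcal D$. To see this, note that $1-C$ acts on such sinusoids by a gain and a time shift. So the sinusoid $\theta_0$ that it maps to $J\dot v_0+k_\Omega v_0$ satisfies $\|\theta_0\|<\theta_b$ and $\|\dot\theta_0\|=\nu\|\theta_0\|<\dot\theta_b$. For large $t_1$, the signal $\theta=\min\{1,t/t_1\}\theta_0$ lies in $\mathcal D$, and $v-v_0\to0$.

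**Proof of Proposition 1.** Let $k=\lfloor3/\varepsilon^2\rfloor+1$ and $\alpha=\nu\sqrt{2k+1}/k$. Then $\alpha\le\nu\sqrt{3/k}<A$. Choose
$$v_0(t)=\alpha(\cos\nu t,\ \sin\nu t,\ 0)^T .$$
The solution of $\dot U=Uv_0^\times$, $U(0)=I$, is
$$U(t)=\exp\big(t(\alpha\mathbf e_1+\nu\mathbf e_3)^\times\big)\exp(-\nu t\,\mathbf e_3^\times).$$
We have $|\alpha\mathbf e_1+\nu\mathbf e_3|=\nu(k+1)/k$. At time $t_k=2\pi k/\nu$, the two factors have made $k+1$ and $k$ full turns. So the unit quaternion lift $q_U$ of $U$, starting at $1$, satisfies
$$q_U(t_k)=(-1)^{k+1}(-1)^k=-1.$$

Give the unit quaternions the bi-invariant metric that makes the covering of $SO(3)$ a local isometry. Antipodal points are then at distance $2\pi$. If $\Phi_\Gamma<\pi$, the lift $q$ of $Q$ with $q(0)=1$ stays within distance $\Phi_\Gamma$ of $1$.

Let $t_0$ be a multiple of $2\pi/\nu$. The curve
$$t\mapsto q(t_0+t)\,q_U(t)^{-1},\qquad 0\le t\le t_k,$$
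joins $q(t_0)$ to $-q(t_0+t_k)$. Its length is therefore at least $2\pi-2\Phi_\Gamma$. Its speed is $|e_\Omega-v_0|$, which by Lemma 1 is at most $2\lambda\Phi_\Gamma+\|r\|+o(1)$ as $t_0\to\infty$. Hence
$$2\pi-2\Phi_\Gamma\le t_k(2\lambda\Phi_\Gamma+\|r\|).$$
This also holds if $\Phi_\Gamma=\pi$. Letting $\Gamma\to\infty$ gives $\underline\Phi\ge\pi/(1+\lambda t_k)$. Since $k\le1+3/\varepsilon^2$, (6) follows. ∎

**Proof of the lower bound in Theorem 1.** First take $v_0=\alpha\sin(\nu t)\,\mathbf e_1$ with $0<\alpha<A$. If $\Phi_\Gamma\le1$, write $Q=\exp\eta^\times$ with $|\eta|\le\Phi_\Gamma$. Then $\mathbf e_1\cdot T\mathbf e_1\ge0.9$ and $|T|\le1.05$.

Integrate $\mathbf e_1\cdot\dot\eta$ over a half period on which $\sin\nu t\ge0$, and let that half period move to infinity. This gives
$$2\Phi_\Gamma\ge\frac{1.8\,\alpha}{\nu}-\frac{1.05\,\pi}{\nu}\big(2\lambda\Phi_\Gamma+\|r\|\big).$$
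Consequently
$$\underline\Phi\ge\min\Big\{1,\frac{A}{4(\nu+\lambda)}\Big\}\ge\min\{1,\varepsilon/8\}.$$

If $\varepsilon<1$, put $x=\nu\varepsilon^2/\lambda$. Then (6) also gives
$$\underline\Phi\ge\frac{\pi x}{x+8\pi}\ge\frac19\min\{1,x\}.$$
Whether or not $\varepsilon<1$, we obtain $\underline\Phi\ge\frac1{18}\min\{1,\varepsilon+\nu\varepsilon^2/\lambda\}$. Take the supremum over $\nu$. ∎

### Appendix D: Upper Bound

In this appendix, $\lesssim$ hides constants depending only on $n$ and $\kappa$. We split the linear response into a bounded number of frequency bands, and then remove the bands by a product of rotations ordered by frequency.

**Step 1: a scalar transfer function.** Let $p(s)=J_Ms^2+k_\Omega s+k_R$. Since $\theta(0)=0$, we can write (4) as $\xi=G\zeta$, where
$$G(s)=\frac{\theta_b\,(1-C(s))}{p(s)\,(1+s\theta_b/\dot\theta_b)},\qquad \zeta=\mathrm{diag}\Big(\frac p{p_i}\Big)\Big(\frac{\theta}{\theta_b}+\frac{\dot\theta}{\dot\theta_b}\Big).$$
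By (8), $\|p/p_i\|_\infty\le3\kappa$. Applying (9) to $p/p_i-J_M/J_i$ shows that $|\zeta|\lesssim1$ almost everywhere.

The function $G$ is stable, has degree at most $n+3$, and has relative degree three. By (8), $|G(j\nu)|\le3\varepsilon(\nu)$. Put
$$M=\|G\|_\infty,\qquad N=\sup_{\nu>0}\nu^{1/2}|G(j\nu)| .$$
Then $M+N^2/\lambda\le12\,\mathcal E$.

**Step 2: a bound between corner frequencies.** Let $\nu_1<\dots<\nu_m$ be the distinct moduli of the nonzero poles and zeros of $G$, so that $m\le2(n+3)$. Set $\nu_0=0$ and $\nu_{m+1}=\infty$. We claim that, for $0\le i\le m$ and all $\nu>0$,
$$|G(j\nu)|\lesssim N\big(\nu_{i+1}^{-1/2}+\nu_i^{1/2}/\nu\big). \tag{12}$$

If $\nu\le2\nu_i$ or $\nu\ge\nu_{i+1}/2$, this follows from $|G(j\nu)|\le N\nu^{-1/2}$.

For $2\nu_i\le\nu\le\nu_{i+1}/2$, consider a pole or zero $z$. The factor $|j\nu-z|$ is within a factor two of $\nu$ if $|z|\le\nu_i$, and within a factor two of $|z|$ otherwise. So on this interval $|G(j\nu)|$ is comparable to a constant times $\nu^l$, for an *integer* $l$. There are two cases.

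- If $l\ge0$, then $i<m$ because $G$ is strictly proper. Comparison with the right endpoint gives $|G(j\nu)|\lesssim N\nu_{i+1}^{-1/2}$.
- If $l\le-1$, then $i>0$ because $G$ has no pole at zero. Comparison with the left endpoint gives $\nu|G(j\nu)|\lesssim N\nu_i^{1/2}$.

This proves (12).

**Step 3: splitting the response.** Let $H_0=0$ and $H_m=G$. For $0<i<m$, let
$$H_i=\frac{\beta_i}{s+\beta_i}\,G,\qquad \beta_i=\sqrt{\nu_i\nu_{i+1}} .$$
On the imaginary axis,
$$|H_i|\le|G|,\qquad |G-H_i|\le|G|\min\{1,\nu/\beta_i\},\qquad \nu|H_i|\le|G|\min\{\nu,\beta_i\}.$$
Together with (12), this gives
$$\|G-H_i\|_\infty\lesssim N\nu_{i+1}^{-1/2},\qquad \|sH_i\|_\infty\lesssim N\nu_i^{1/2}.$$
For $i=0$ and $i=m$, these two bounds follow directly from (12).

Put $x_i=(H_i-H_{i-1})\zeta$ for $1\le i\le m$. Then $\xi=\sum_ix_i$. All the transfer functions involved have degree at most $n+5$, so (9) yields
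$$\|x_i\|\lesssim\min\{M,\ N\nu_i^{-1/2}\},\qquad \|\dot x_i\|\lesssim N\nu_i^{1/2}. \tag{13}$$

**Step 4: removing the oscillation.** Let $E_i=\exp x_i^\times$ and $E=E_1E_2\cdots E_m$. Then $E(0)=I$ and $\angle E\lesssim M$. The body velocity of $E$ is
$$u_E=\sum_i(E_{i+1}\cdots E_m)^TB(x_i)\,\dot x_i .$$
Because of the order of the factors, each velocity is multiplied only by rotations from the same or a higher band. Thus (13) gives
$$\|u_E-\dot\xi\|\le\sum_{i\le l}\|\dot x_i\|\,\|x_l\|\lesssim N^2\sum_{i\le l}(\nu_i/\nu_l)^{1/2}\lesssim N^2 .$$

By (4), $v=\dot\xi+\lambda\Lambda\xi$. Lemmas 1 and 2 show that $QE^T$ is driven by a signal of norm $\lesssim N^2+\lambda M+\|r\|$. By Lemma 3(i),
$$\angle Q\le\angle(QE^T)+\angle E\lesssim M+N^2/\lambda+\|r\|/\lambda .$$
Letting $\Gamma\to\infty$ gives $\overline\Phi\lesssim\mathcal E$. Since also $\overline\Phi\le\pi$, Theorem 1 follows. ∎

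### Appendix E: Optimization over Filters

**Proof of Theorem 2.** (i) The bandwidth condition gives $\varepsilon(a)\ge(1-1/\sqrt2)\,\varepsilon_a$, and $(1-1/\sqrt2)^2>3/35$. Apply the lower bound of Theorem 1, and Proposition 1 with $\nu=a$.

(ii) Let $z=j\nu/(j\nu+a/5)$, so that $|z|\le1$. For $\nu\ge a$,
$$|C_*(j\nu)|=|1-z^3|\le3|1-z|\le3/5.$$
So $C_*$ has bandwidth at most $a$.

For $\nu\le a$ we have
$$|1-C_*|\le125(\nu/a)^3,\qquad K(\nu)\ge(\nu/a)^2K(a),\qquad \min\{\theta_b,\dot\theta_b/\nu\}\le\frac a\nu\min\{\theta_b,\dot\theta_b/a\}.$$
Hence $\varepsilon(\nu)\le125\,\varepsilon_a$.

For $\nu\ge a$ we have $|1-C_*|\le1$. Also $K(\nu)\ge\nu K(a)/(2a)$, because $k_R\le k_\Omega a$. Hence $\varepsilon(\nu)\le2(a/\nu)\varepsilon_a$.

So $\mathcal E\le125^2\mathcal E_a$, and Theorem 1 applies with $n=3$.

(iii) Here $\varepsilon_a=\theta_b/K(a)$ and $K(a)/a^2\to J_M$. At $\theta_b=\rho a^{3/2}$ we have $\varepsilon_a\to0$ and $a\varepsilon_a^2\to\rho^2/J_M^2$. Use (ii) for small $\rho$, and the second bound of (i) for large $\rho$. Both bounds are monotone in $\theta_b$. ∎

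### Appendix F: Exact Limit

**Proof of Theorem 3.** Implied constants here are independent of $a$, $t$ and $\theta\in\mathcal D$. For each $a$, take $\Gamma$ so large that $\|r\|\le a^{-1/2}$. Extend all signals by zero to $t<0$.

**Step 1: the drift.** The function $F(s)=(1-C_0(s))/s^2$ is stable and has relative degree two. Let
$$x=\frac{1}{J_0a^2}F(s/a)\,\theta,\qquad \gamma=\tfrac12\,x\times\dot x .$$
Then $x=O(a^{-1/2})$, $\dot x=O(a^{1/2})$ and $\gamma=O(1)$. Moreover,
$$\xi=\frac{J_0s^2}{J_0s^2+k_\Omega s+k_R}\,x=O(a^{-1/2}),\qquad v=\dot x-\frac{k_\Omega s}{J_0s+k_\Omega}\,x=\dot x+O(a^{-1/2}).$$
The first relation proves the statement about the linearized response.

Apply Lemma 2 with $E=\exp x^\times$. Since $(I-B(x))\dot x=\gamma+O(a^{-1/2})$, the curve $\bar Q=QE^T$ is driven by $\gamma+O(a^{-1/2})$. It stays within $O(a^{-1/2})$ of $Q$.

**Step 2: the largest mean drift.** Let $W=[t_0,t_1]$, and let $x_W$ be the response of the same filter to $\theta\mathbf 1_W$. The impulse responses of $F$ and $sF$ decay exponentially. So, for some $\delta>0$,
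$$\begin{aligned}
a^{1/2}|x-x_W|+a^{-1/2}|\dot x-\dot x_W|&=O(e^{-\delta a(t-t_0)}),&&t\in W,\\
a^{1/2}|x_W|+a^{-1/2}|\dot x_W|&=O(e^{-\delta a(t-t_1)}),&&t\ge t_1 .
\end{aligned}$$
It follows that $\int_W\gamma=\frac12\int_{\mathbb R}x_W\times\dot x_W+O(1/a)$.

Let $X$ be the Fourier transform of $x_W$. Complex vectors satisfy $|\bar X\times X|\le|X|^2$. Parseval's identity therefore gives
$$\Big|\int_{\mathbb R}x_W\times\dot x_W\Big|\le\frac1{2\pi}\int|\nu|\,|X|^2d\nu\le\frac{g_*}{J_0^2a^3}\int_W|\theta|^2\le2\lambda\chi\,(t_1-t_0).$$
Thus
$$\Big|\int_W\gamma\Big|\le\lambda\chi\,(t_1-t_0)+O(1/a). \tag{14}$$

**Step 3: upper bound.** Let $\Delta=a^{-1/2}$, and define
$$\bar\gamma(t)=\frac1\Delta\int_{t-\Delta}^t\gamma(u)\,du,\qquad z(t)=\int_{t-\Delta}^t\Big(1-\frac{t-u}\Delta\Big)\gamma(u)\,du .$$
Then $z(0)=0$, $z=O(\Delta)$ and $\dot z=\gamma-\bar\gamma$. By (14), $\|\bar\gamma\|\le\lambda\chi+O(a^{-1/2})$.

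By Lemma 2, the curve $\bar Q\exp(-z^\times)$ is driven by $\bar\gamma+O(a^{-1/2})$. If $\chi<1$, Lemma 3(ii) gives
$$\overline\Phi\le\arcsin\chi+O(a^{-1/2}).$$
If $\chi>1$, the upper bound $\pi$ is trivial.

**Step 4: lower bound.** Fix $\chi'\in(0,\chi)$ with $\chi'\ne1$, and take
$$\theta(t)=\theta_b\sqrt{\chi'/\chi}\ \min\{1,at/\ell\}\,(\cos a\nu_*t,\ \sin a\nu_*t,\ 0)^T .$$
For a large constant $\ell$, independent of $a$, this signal lies in $\mathcal D$. Its drift has the form $\gamma(t)=\gamma_0(at)$, where $\gamma_0$ is independent of $a$ and converges exponentially to $\lambda\chi'\mathbf e_3$.

So the drive of $\bar Q$ converges in $L^1$, on bounded intervals, to the constant $\lambda\chi'\mathbf e_3$. By Gronwall's inequality, $\bar Q$ and $Q$ converge uniformly on such intervals to $\exp(\phi\,\mathbf e_3^\times)$, where
$$\dot\phi=\lambda\chi'+\omega,\qquad (J_0/k_\Omega)\dot\omega=-\omega-\lambda\sin\phi,\qquad \phi(0)=\omega(0)=0 .$$

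If $\chi'>1$, then $|\omega|\le\lambda$ gives $\dot\phi\ge\lambda(\chi'-1)$. So $\phi$ reaches $\pi$ in finite time.

If $\chi'<1$, suppose that $|\phi|\le\phi_1<\arcsin\chi'$ for all time. Then $\dot\phi\ge\lambda(\chi'-\sin\phi_1)>0$ for all time, which is impossible. So $|\phi|$ reaches every level below $\arcsin\chi'$.

Letting $\chi'\uparrow\chi$ completes the proof. ∎

### Appendix G: Exponential Coordinates

**Proof of Proposition 2.** While $|\eta|<\pi$, put $\vartheta=JT(\eta)J^{-1}\theta$ and $\tilde w=\hat w-\dot\eta$. Then $|\vartheta|\le\frac\pi2\kappa\theta_b$, and (1), (7) become
$$J\ddot\eta+k_\Omega\dot\eta+k_R\eta=\vartheta-C_*\hat\vartheta,\qquad J\dot{\tilde w}+k_\Omega\tilde w=\hat\vartheta-\vartheta .$$
The first equation bounds $\dot\eta$, and hence $\dot\vartheta$, independently of $\Gamma$.

The function $V=\frac12\tilde w\cdot J\tilde w+|\hat\vartheta-\vartheta|^2/(2\Gamma)$ starts at zero and satisfies $\dot V\le-(2k_\Omega/J_M)V+O(\Gamma^{-1})$. So $\tilde w=O(\Gamma^{-1/2})$. Eliminating $\hat\vartheta$ gives
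$$\eta=\mathrm{diag}(1/p_i)\big[(1-C_*)\vartheta-C_*(Js+k_\Omega I)\tilde w\big].$$

The estimates in Appendix E and (8) give $\|(1-C_*)/p_i\|_\infty\le375\kappa/K(a)$. By (9),
$$|\eta|\le c_3\theta_b/K(a)+O(\Gamma^{-1/2}).$$
For large $\Gamma$ the right side is below $\pi$. So the solution never leaves the chart, and the bound holds for all time. ∎
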